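\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Volume Estimation from Logarithmically Many Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a projection oracle reveals the volume radius of a convex body in a number of queries that does not grow with the dimension. Let $B(0,1)\subseteq K\subseteq B(0,R)\subset\R^d$, with the centroid of $K$ at the origin. Projecting one Gaussian vector onto $K$ at $\lceil\log_2R\rceil$ scales determines $\vol(K)^{1/d}$ within a factor $O(\log R)$, with high probability when $d\gg\log^2R$. The same projections give a point of $K$ at Kullback--Leibler divergence at most $d\log\log R+O(d)$ from the uniform distribution. No rounding is needed, and the factor $\log R$ is optimal for nonadaptive algorithms. For symmetric $K$, adaptivity lowers the factor to $(1+\epsilon)k$, for any integer $k\ge1$, at a cost of $R^{2/k}\,\mathrm{poly}(k,\log R,1/\epsilon)$ projections. With a separation oracle, any factor below $\sqrt{R/d}$ requires $\Omega(d)$ queries.
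\end{abstract}

\section{Introduction}

Volume computation and uniform sampling are the two basic randomized tasks on a convex body $K\subset\R^d$. Since \cite{DFK}, they have mostly been studied with a membership oracle. In that model the volume can be computed to constant relative error with $\tilde O(d^3)$ queries \cite{CV,LPST}, and nearly $d^2$ queries are necessary for either task \cite{RV,Vem}. A coarser goal, also with a long history, is to approximate $v(K):=\vol(K)^{1/d}$, which is the volume radius up to normalization. Deterministic polynomial-time algorithms must lose a factor of order at least $\sqrt{d/\log d}$ on this quantity \cite{BF}.

In \cite{DL}, Dang and Liang bring two oracles from convex optimization to the proximal sampler: projection and separation. Their rejection sampler bounds the Gaussian $\mathcal N(y,\eta I_d)$ restricted to $K$ by a Gaussian envelope centered at $\proj_K(y)$. They take the stepsize $\eta=1/d^2$, at which a membership oracle gives the same iteration bound \cite{KVZ}. The oracle and the envelope are available at every stepsize, however, including those at which almost all proposals would be rejected. This suggests a question. \emph{What do a few projections per stepsize tell us about $K$, and could a few separation queries tell us the same?}

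\textbf{Our contributions.} One projection per dyadic scale determines $v(K)$ up to a logarithmic factor, while a separation oracle can need exponentially more queries to do so. We assume $B(0,1)\subseteq K\subseteq B(0,R)$, and we state the results here for $K=-K$. The upper bounds lose a factor $2$ if we only assume that the centroid is the origin. For an arbitrary body they lose a constant factor, given two points from a warm start as in \cite{DL}, even one of warmness $2^{O(d)}$ (Lemma~\ref{lem:center}).

\begin{itemize}
\item \textbf{Nonadaptive projections.} In Section~\ref{sec:ray}, we draw $G\sim\mathcal N(0,I_d)$ and set $\sigma_j=2^j/\sqrt d$. Theorem~\ref{thm:ray} shows that
\[
\hat v=\sqrt{2\pi e/d}\;2^{S/d},\qquad S=\sum_{0\le j<\log_2R}\frac{\inner{G}{\proj_K(\sigma_jG)}}{\sigma_j},
\]
is within a factor $O(\log R)$ of $v(K)$ with probability $1-O(\log^2R/d)$. The average of these projections and one point of the unit ball has KL divergence at most $d\log\log R+O(d)$ from the uniform distribution. Starting from the unit ball alone gives $d\log R$.

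\item \textbf{Adaptive projections.} In Section~\ref{sec:bands}, we use the envelope of \cite{DL} at $k$ stepsizes. Each use costs one copy of $K$ in a Minkowski sum, so the losses add. Theorem~\ref{thm:bands} obtains the factor $(1+\epsilon)k$ from $R^{2/k}\,\mathrm{poly}(k,\log R,1/\epsilon)$ projections. For $R=\mathrm{poly}(d)$ and any fixed $c>0$, this is a constant factor from $O(d^c)$ projections.

\item \textbf{Lower bounds.} In Section~\ref{sec:lower}, we prove that $\Omega(d)$ separation queries are needed for any factor below $\sqrt{R/d}$. For $R=d^3$, say, $O(\log d)$ projections give a factor $O(\log d)$, whereas $o(d)$ separations cannot give a factor below $d$. We also prove that nonadaptive algorithms lose a factor $\Omega(\log R)$ even with exponentially many projections.
\end{itemize}

\paragraph*{Comparison to prior works.}
We know of no earlier algorithm that approximates $v(K)$ within a subpolynomial factor, for all symmetric $K$ with $R=\mathrm{poly}(d)$, using $o(d)$ membership, separation or projection queries. The algorithms of \cite{CV,LPST} are far more accurate than ours and use $\tilde O(d^3)$ queries. The ellipsoid method gives a factor $\mathrm{poly}(d)$ from $\tilde O(d^2)$ separations \cite{GLS}. Dadush and Vempala \cite{DV} reach $1+\epsilon$ deterministically in exponential time. The guarantees of the projection-based samplers in \cite{BEL,BDMP,Leh,DL} are polynomial in the dimension and in the size of the body.

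The closest geometric result is that of Pathak and Zhivotovskiy \cite{PZ}, who write the \emph{Gaussian width} of $K$ as an integral over scales of squared norms of projections of a Gaussian vector. We use the same data to obtain the volume. Kuelbs and Li \cite{KL} and Mourtada \cite{Mou} estimate the Gaussian measure of a symmetric convex set through covering numbers and, in \cite{Mou}, local widths. Those estimates lose a constant factor in the exponent, which for $v(K)$ can mean a power of $R$.

Our proofs use several classical tools: Stein's formula for the degrees of freedom of a projection \cite{MW}, de Bruijn's identity \cite{Stam}, and Anderson's inequality \cite{And}. Telescoping over Gaussian variances follows \cite{CV}. The inductive step of Lemma~\ref{lem:glue} uses an entropy form of the Gaussian shift inequality familiar from \cite{KL}. That inequality and Anderson's are applied to volumes of explicit polytopes in \cite{Poly}.

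\section{Preliminaries}

\subsection{Notation, definitions, and assumptions}

We write $\gamma_t=\mathcal N(0,tI_d)$, and $G$ always has law $\gamma_1$. The uniform distribution on $K$ is $\pi_K$, the support function is $h_K$, and $v(A)=\vol(A)^{1/d}$.

\textbf{Entropy.} Let $H$ denote differential entropy. Inside a divergence, we identify a random vector with its law. If $X$ takes values in $K$ and $V$ has a finite second moment, then
\begin{equation}\label{eq:KL}
\KL(X\|\pi_K)=d\log v(K)-H(X),\qquad
\KL(V\|\gamma_t)=\frac d2\log(2\pi t)+\frac{\E\norm V^2}{2t}-H(V).
\end{equation}

\textbf{Oracles.} A projection oracle returns the point $\proj_K(y)$ of $K$ nearest to $y$. A separation oracle reports that $y\in K$, or returns the normal of a hyperplane separating $y$ from $K$. An algorithm is \emph{nonadaptive} if it chooses all queries before seeing any answer.

\textbf{Standing assumption.} Throughout the paper, we assume the following.
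\begin{itemize}
\item[(A1)] $K$ is closed and convex, and $B(0,1)\subseteq K\subseteq B(0,R)$ for a known $R\ge2$.
\end{itemize}

\textbf{Centering.} Set $K_0=K\cap(-K)$ and $\theta=v(K)/v(K_0)$. Our bounds hold for every $K$ and involve $\theta$, which the algorithms need not know. We have $\theta=1$ if $K$ is symmetric. By a theorem of Milman and Pajor \cite{MP}, $\theta\le2$ if the centroid of $K$ is the origin. The next lemma, proved in Appendix~\ref{app:tech}, finds a good origin from a warm start.

\begin{lemma}\label{lem:center}
Let $x$ be the midpoint of two independent samples from a law $\mu_0\le M\pi_K$, and let $\delta\in(0,1)$. Then $2K-x$ satisfies (A1) with outer radius $3R$. With probability at least $1-\delta$, its parameter $\theta$ is at most $4(M^2/\delta)^{1/d}$.
\end{lemma}

\subsection{The projection and its Gaussian envelope}

The point $\proj_K(y)\in K$ is characterized by
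\begin{equation}\label{eq:VI}
\inner{y-\proj_K(y)}{z-\proj_K(y)}\le0\qquad\text{for all }z\in K.
\end{equation}
The function $\frac12\dist(y,K)^2$ is convex, with $1$-Lipschitz gradient $y-\proj_K(y)$. Hence the Jacobian $D\proj_K$ exists almost everywhere, is symmetric, and satisfies $0\preceq D\proj_K\preceq I_d$.

By \eqref{eq:VI}, $\norm{z-y}^2\ge\norm{z-\proj_K(y)}^2+\dist(y,K)^2$ for $z\in K$. This is the envelope of \cite[Lemma~3.2]{DL}. Exponentiating and integrating over $z\in K$, we get, for every $\eta>0$,
\begin{equation}\label{eq:envelope}
\gamma_\eta(K-y)\le\gamma_\eta(K-\proj_K(y))\,\exp\Big(-\frac{\dist(y,K)^2}{2\eta}\Big).
\end{equation}

\section{Nonadaptive projection oracle-based estimation}\label{sec:ray}

This section studies the function
\begin{equation}\label{eq:df}
f(\sigma):=\frac{\E\inner{G}{\proj_K(\sigma G)}}{\sigma}=\E\tr D\proj_K(\sigma G),
\end{equation}
where the equality is Gaussian integration by parts. For a box centered at the origin, $f(\sigma)$ roughly counts the sides longer than $\sigma$, so its sum over dyadic $\sigma$ recovers the logarithm of the volume. We show that this remains approximately true for every centered body.

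Let $m=\lceil\log_2R\rceil$ and $\sigma_j=2^j/\sqrt d$. All sums over $j$ in this section run from $0$ to $m-1$.

\begin{algorithm}[H]
\caption{Volume estimate and sample from one Gaussian ray}\label{alg:ray}
\begin{algorithmic}
\State 1. Draw $G\sim\gamma_1$ and query $z_j=\proj_K(\sigma_jG)$ for $j=0,\dots,m-1$.
\State 2. Set $S=\sum_j\inner{G}{z_j}/\sigma_j$ and output
\[
\hat v=\sqrt{2\pi e/d}\;2^{S/d},\qquad
X=\frac1{m+1}\Big(\frac{G}{\sqrt{d+\norm G^2}}+\sum_jz_j\Big).
\]
\end{algorithmic}
\end{algorithm}

\begin{remark}
The point $X$ is an average of $m+1$ points of $K$, so it is always feasible. The estimate $\hat v$ does not rely on a precise oracle: moving each $z_j$ by a distance at most $1$ changes $S$ by at most $2\sqrt d\norm G$, which with high probability changes $\hat v$ by a constant factor.
\end{remark}

Put $N=\sum_j\tr D\proj_K(\sigma_jG)$, so that $\E N=\E S=\sum_jf(\sigma_j)$, and define
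\[
\bar v=\sqrt{2\pi e}\,\sigma_0\,2^{\E S/d}.
\]
We need three elementary facts, whose proofs are in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:facts}
\begin{enumerate}[label=\alph*)]
\item The function $f$ is nonincreasing.
\item If $P_j$ are symmetric and $0\preceq P_j\preceq I_d$, then $\det\big(I_d+\sum_j2^jP_j\big)\ge2^{\sum_j\tr P_j}$.
\item $\Var S\le4m^2d$ and $\Var N\le12m^2d$.
\end{enumerate}
\end{lemma}

The next two lemmas compare $\bar v$ with the volume. The first shows that $X$ is spread over a set of volume radius at least of order $\bar v/m$.

\begin{lemma}\label{lem:entropy}
The point $X$ has a density $\rho$. With $u=\norm G^2/d$, almost surely
\begin{equation}\label{eq:density}
\rho(X)^{1/d}\le\frac{m+1}{\bar v}\,e^{(1-u)/2}(1+u)^{3/2}\,2^{(\E N-N)/d}.
\end{equation}
Consequently, $e^{H(X)/d}\ge\bar v/(2^{3/2}(m+1))$.
\end{lemma}

\begin{proof}
Write $X=T(G)$. The map $g\mapsto g/\sqrt{d+\norm g^2}$ is the gradient of a strictly convex function, and the least eigenvalue of its Jacobian is $\sigma_0(1+\norm g^2/d)^{-3/2}$. Projections are monotone, so $T$ is Lipschitz and strictly monotone, hence injective. With $P_j=D\proj_K(\sigma_jG)$, almost surely
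\[
DT(G)\succeq\frac{\sigma_0(1+u)^{-3/2}}{m+1}\Big(I_d+\sum_j2^jP_j\Big).
\]
Lemma~\ref{lem:facts}(b) gives $\det DT(G)^{1/d}\ge\sigma_0(1+u)^{-3/2}2^{N/d}/(m+1)$. By the change of variables formula for injective Lipschitz maps, $X$ has a density, and
\[
\rho(X)=\frac{(2\pi)^{-d/2}e^{-du/2}}{\det DT(G)}.
\]
This proves \eqref{eq:density}. For the last claim, take logarithms and expectations, and use $\E u=1$ and $\E\log(1+u)\le\log2$.
\end{proof}

For the opposite inequality, we apply the Gaussian step of the proximal sampler at every stepsize and track the entropy it produces.

\begin{lemma}\label{lem:upper}
We have $v(K_0)\le\sqrt{2e}\,\bar v$.
\end{lemma}

\begin{proof}
Let $Z$ be uniform on $K_0$ and independent of $G$, and let $p_\sigma$ be the density of $Y_\sigma=Z+\sigma G$. Differentiating the convolution gives $\sigma^2\nabla\log p_\sigma(y)=\E[Z\mid Y_\sigma=y]-y$. The conditional mean lies in $K$, so this vector has norm at least $\dist(y,K)$. By de Bruijn's identity, and then Jensen's inequality with $\E Z=0$,
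\begin{equation}\label{eq:debruijn}
\frac{\D}{\D\sigma}H(Y_\sigma)=\sigma\,\E\norm{\nabla\log p_\sigma(Y_\sigma)}^2
\ge\frac{\E\dist(Z+\sigma G,K)^2}{\sigma^3}\ge\frac{\E\dist(\sigma G,K)^2}{\sigma^3}.
\end{equation}
Set $\phi(\sigma)=\sigma^2d-\E\dist(\sigma G,K)^2$. Then $0\le\phi(\sigma)\le\sigma^2d$ and $\phi'(\sigma)=2\sigma f(\sigma)$. Integration by parts and Lemma~\ref{lem:facts}(a) yield
\begin{equation}\label{eq:parts}
\int_{\sigma_0}^{\sigma_m}\frac{\phi(\sigma)}{\sigma^3}\,\D\sigma
\le\frac d2+\int_{\sigma_0}^{\sigma_m}\frac{f(\sigma)}{\sigma}\,\D\sigma\le\frac d2+(\log2)\,\E S.
\end{equation}
Since $\E\norm{Y_{\sigma_m}}^2\le R^2+\sigma_m^2d\le2\sigma_m^2d$, we have $H(Y_{\sigma_m})\le\frac d2\log(4\pi e\sigma_m^2)$. The right side of \eqref{eq:debruijn} equals $d/\sigma-\phi(\sigma)/\sigma^3$. Integrating it from $\sigma_0$ to $\sigma_m$, we obtain
\[
d\log v(K_0)=H(Z)\le H(Y_{\sigma_0})\stackrel{\eqref{eq:parts}}{\le}\frac d2\log(4\pi e\sigma_0^2)+\frac d2+(\log2)\,\E S=d\log(\sqrt{2e}\,\bar v).\qedhere
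\]
\end{proof}

\begin{theorem}\label{thm:ray}
Assume (A1). Algorithm~\ref{alg:ray} makes $m=\lceil\log_2R\rceil$ nonadaptive projection queries, and its outputs satisfy the following.
\begin{enumerate}[label=\alph*)]
\item With probability at least $1-4m^2/d$,
\[
\frac{v(K)}{5\theta}\le\hat v\le6(m+1)\,v(K).
\]
If $S$ is averaged over $\lceil40m^2/d\rceil$ independent runs, this holds with probability at least $9/10$ in every dimension.
\item $\KL(X\|\pi_K)\le d\log(7\theta(m+1))$.
\item The law $\mu$ of $X$ satisfies $\frac{\D\mu}{\D\pi_K}(X)\le(15\theta(m+1))^d$ with probability at least $1-12m^2/d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $X\in K$, we have $e^{H(X)/d}\le v(K)$. Lemmas~\ref{lem:entropy} and~\ref{lem:upper} therefore give
\begin{equation}\label{eq:sandwich}
\frac{v(K)}{\sqrt{2e}\,\theta}\le\bar v\le2^{3/2}(m+1)\,e^{H(X)/d}\le2^{3/2}(m+1)\,v(K).
\end{equation}
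By Lemma~\ref{lem:facts}(c) and Chebyshev's inequality, $|S-\E S|\le d$ with the probabilities stated in (a). On this event $\bar v/2\le\hat v\le2\bar v$, which proves (a). Part (b) follows from \eqref{eq:KL}, \eqref{eq:sandwich} and $4\sqrt e<7$. For (c), we have $N\ge\E N-d$ with probability at least $1-12m^2/d$. Insert this into \eqref{eq:density}, and use $v(K)\le\sqrt{2e}\,\theta\bar v$ and $e^{(1-u)/2}(1+u)^{3/2}\le3^{3/2}e^{-1/2}$. The resulting constant is $2\sqrt{54}<15$.
\end{proof}

\section{Adaptive projection oracle-based estimation}\label{sec:bands}

The loss in Theorem~\ref{thm:ray} is, up to a constant, the number of points averaged. To reduce it, we group the scales into $k$ bands and take one point from each band. Fix an integer $k\ge1$ and $\epsilon\in(0,1/2]$, and set
\[
\kappa=\max\{2,(R^2/\epsilon^4)^{1/k}\},\qquad\eta_j=\kappa^j\epsilon^3/d,\qquad\tau_j=\eta_j-\eta_{j-1}.
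\]
For $j=1,\dots,k$, we weight a Gaussian by the exponential factor in \eqref{eq:envelope}:
\[
W_j(y)=\frac{\dist(y,K)^2}{2\eta_{j-1}},\qquad F_j=-\log\int e^{-W_j}\,\D\gamma_{\tau_j},\qquad\D\nu_j=e^{F_j-W_j}\,\D\gamma_{\tau_j}.
\]
The potential of $\nu_j$ has condition number at most $\kappa$, and its gradient costs one projection. The following lemma is obtained from the Langevin algorithm in Appendix~\ref{app:langevin}.

\begin{lemma}\label{lem:langevin}
For each $j$ and $\delta\in(0,1/2]$, one can use $\kappa\,\mathrm{poly}(\log\kappa,1/\delta)$ projections to generate $Y_j$ and $\hat F_j$ such that $\KL(Y_j\|\nu_j)\le\delta d$ and $\E(\hat F_j-F_j)^2\le\delta^2d^2$.
\end{lemma}

\begin{algorithm}[H]
\caption{Volume estimate and sample from $k$ bands}\label{alg:bands}
\begin{algorithmic}
\State 1. Independently for $j=1,\dots,k$, generate $Y_j$ and $\hat F_j$ by Lemma~\ref{lem:langevin} with $\delta=\epsilon/(4k)$.
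\State 2. Independently, draw $Z_0$ from $\gamma_{\eta_0}$ conditioned on $B(0,\epsilon)$.
\State 3. Output
\[
\hat v=\sqrt{2\pi\eta_k}\,\exp\Big(-\frac1d\sum_{j=1}^k\hat F_j\Big),\qquad
X=\frac1{k+\epsilon}\Big(Z_0+\sum_{j=1}^k\proj_K(Y_j)\Big).
\]
\end{algorithmic}
\end{algorithm}

Again $X\in K$, because $Z_0\in\epsilon K$. Let $\bar v_k$ be defined like $\hat v$, with $F_j$ in place of $\hat F_j$.

\begin{lemma}\label{lem:bandupper}
We have $v(K_0)\le e^{\epsilon/2}\bar v_k$. If $k=1$, then also $v(K)\le e^{\epsilon/2}\bar v_1$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:envelope} to $K_0$. Anderson's inequality gives $\gamma_\eta(K_0-x)\le\gamma_\eta(K_0)$ for all $x$, and $\dist(y,K_0)\ge\dist(y,K)$. Hence
\[
\gamma_{\eta_j}(K_0)=\int\gamma_{\eta_{j-1}}(K_0-y)\,\D\gamma_{\tau_j}(y)\le\gamma_{\eta_{j-1}}(K_0)\,e^{-F_j}.
\]
Thus $\gamma_{\eta_k}(K_0)\le\exp(-\sum_jF_j)$. Since $\eta_k\ge R^2/(\epsilon d)$, the density of $\gamma_{\eta_k}$ is at least $(2\pi\eta_k)^{-d/2}e^{-\epsilon d/2}$ on $K$, and the first claim follows. For $k=1$, apply \eqref{eq:envelope} to $K$ itself and bound the first factor on its right side by $1$.
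\end{proof}

The envelope can be loose by a factor exponential in $d$ at each of the $k$ stepsizes. The key point is that one dilation by about $k$ absorbs all of these losses.

\begin{lemma}\label{lem:glue}
Let $Y_1,\dots,Y_k$ be any random vectors that are independent of each other and of $Z_0$, and define $X$ as in Algorithm~\ref{alg:bands}. Then
\[
H(X)\ge d\log(\bar v_k/k)-3\epsilon d-\sum_{j=1}^k\KL(Y_j\|\nu_j).
\]
\end{lemma}

\begin{proof}
We may assume that the divergences are finite. Put $Z_j=Z_{j-1}+\proj_K(Y_j)$ and $\Delta_j=\KL(Z_j-\E Z_j\|\gamma_{\eta_j})$. We claim that
\begin{equation}\label{eq:step}
\Delta_j\le\Delta_{j-1}+F_j+\KL(Y_j\|\nu_j).
\end{equation}
Let $V=Z_{j-1}-\E Z_{j-1}+\proj_K(Y_j)-Y_j$. Given $Y_j$, this is the centered vector $Z_{j-1}-\E Z_{j-1}$ shifted by a distance $\dist(Y_j,K)$. By \eqref{eq:KL}, its conditional divergence from $\gamma_{\eta_{j-1}}$ equals $\Delta_{j-1}+W_j(Y_j)$. The chain rule gives
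\begin{align*}
\KL\big((Y_j,V)\,\|\,\gamma_{\tau_j}\otimes\gamma_{\eta_{j-1}}\big)
&=\KL(Y_j\|\gamma_{\tau_j})+\E W_j(Y_j)+\Delta_{j-1}\\
&=\KL(Y_j\|\nu_j)+F_j+\Delta_{j-1}.
\end{align*}
Adding the two coordinates maps the reference measure to $\gamma_{\eta_j}$, and maps $(Y_j,V)$ to a translate of $Z_j$. By data processing, this does not increase the divergence. By \eqref{eq:KL}, neither does centering. This proves \eqref{eq:step}.

Markov's inequality gives $\Delta_0=-\log\gamma_{\eta_0}(B(0,\epsilon))\le-\log(1-\epsilon)\le2\epsilon$. Therefore
\[
H(Z_k)\stackrel{\eqref{eq:KL}}{\ge}\frac d2\log(2\pi\eta_k)-\Delta_k\stackrel{\eqref{eq:step}}{\ge}d\log\bar v_k-2\epsilon-\sum_{j=1}^k\KL(Y_j\|\nu_j).
\]
Finally, $H(X)=H(Z_k)-d\log(k+\epsilon)$ and $k+\epsilon\le ke^\epsilon$.
\end{proof}

\begin{theorem}\label{thm:bands}
Assume (A1). Algorithm~\ref{alg:bands} makes $R^{2/k}\,\mathrm{poly}(k,\log R,1/\epsilon)$ projection queries, a number independent of $d$, and its outputs satisfy the following.
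\begin{enumerate}[label=\alph*)]
\item With probability at least $9/10$, we have $e^{-2\epsilon}v(K)/\theta\le\hat v\le e^{4\epsilon}k\,v(K)$.
\item $\KL(X\|\pi_K)\le d\log(\theta k)+4\epsilon d$.
\end{enumerate}
For $k=1$, both statements hold with $\theta$ replaced by $1$.
\end{theorem}

\begin{proof}
The query count follows from Lemma~\ref{lem:langevin} and $\kappa\le R^{2/k}\epsilon^{-4}$. Apply Lemma~\ref{lem:glue} to exact samples $Y_j\sim\nu_j$. The resulting point lies in $K$, so its entropy is at most $d\log v(K)$. Together with Lemma~\ref{lem:bandupper}, this gives
\begin{equation}\label{eq:bands}
e^{-\epsilon/2}\,v(K)/\theta\le\bar v_k\le e^{3\epsilon}k\,v(K).
\end{equation}
The sum $\sum_j(\hat F_j-F_j)$ has $L^2$ norm at most $\epsilon d/4$. It therefore lies in $[-\epsilon d,\epsilon d]$ with probability at least $15/16$, which proves (a). For (b), apply Lemma~\ref{lem:glue} to the actual samples, for which $\sum_j\KL(Y_j\|\nu_j)\le\epsilon d/4$, and use \eqref{eq:KL} and \eqref{eq:bands}. The claim for $k=1$ follows from the second part of Lemma~\ref{lem:bandupper}.
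\end{proof}

\section{Lower bounds}\label{sec:lower}

We say that a randomized algorithm has \emph{ratio} $\alpha$ if, for every symmetric $K$ satisfying (A1) and every valid oracle for $K$, its output lies in $[v(K),\alpha v(K)]$ with probability at least $2/3$. After rescaling the output, Theorem~\ref{thm:ray} gives ratio $30(m+1)$ and Theorem~\ref{thm:bands} gives ratio $e^{6\epsilon}k$.

The first result shows that separation queries cannot replace projections. The second shows that Algorithm~\ref{alg:ray} has the optimal nonadaptive ratio up to a constant. Both proofs are deferred to Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:sep}
Let $R\ge d\ge20$, and consider a randomized adaptive algorithm making at most $d/10-1$ separation queries.
\begin{enumerate}[label=\alph*)]
\item If it estimates $v(K)$, its ratio is at least $\sqrt{R/d}$.
\item If it outputs a point $X\in K$, then $\KL(X\|\pi_K)\ge\frac d4\log(R/d)-\log2$ for some symmetric $K$ satisfying (A1) and some separation oracle for $K$.
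\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:nonadaptive}
Let $d=bn$ and $R=8^b$ for positive integers $b,n$. Every randomized algorithm making at most $e^{n/12}/(20b)$ nonadaptive projection queries has ratio at least $b/202$.
\end{theorem}

Adaptivity thus provably helps. Let $q\ge(2\log R)^C$ for a large universal constant $C$. Taking $k=\lceil4\log R/\log q\rceil$ in Theorem~\ref{thm:bands} gives ratio $O(1+\log R/\log q)$ with $O(q)$ projections.

\section{Concluding remarks}

The two oracles considered in \cite{DL} differ exponentially in their power to estimate the volume radius. The difference appears once projections are used at all scales.

Our guarantees are per dimension. The volume itself is determined only up to the $d$-th power of the ratio, and our samples need not be close to uniform in total variation. The warmness in Theorem~\ref{thm:ray}(c) is still exponential in $d$, so it does not make the rejection bounds of \cite{DL} polynomial from a cold start.

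Two questions remain open. First, we do not know whether the tradeoff in Theorem~\ref{thm:bands} is optimal, or whether ratio $1+\epsilon$ is possible with $\mathrm{poly}(\log R,1/\epsilon)$ projections. Second, we do not know whether $\mathrm{poly}(\log R)$ projections can find an origin with small $\theta$ when no warm start is given.

\appendix

\section{Technical results and proofs}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
The body $2K-x=K+(K-x)$ contains both $K$ and $K-x$, and lies in $B(0,3R)$. Its intersection with its reflection contains $(K-x)\cap(x-K)$, whose volume we denote by $V(x)$. We use a classical computation: the midpoint of two independent uniform points has density $p(x)=2^dV(x)/\vol(K)^2$ on $K$. The event $p(x)\le\delta/(M^2\vol(K))$ has probability at most $\delta/M^2$ for uniform points, and hence at most $\delta$ for samples from $\mu_0$. Off this event, $V(x)^{1/d}\ge\frac12(\delta/M^2)^{1/d}v(K)$. Since $v(2K-x)=2v(K)$, the lemma follows.
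\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:facts}]
(a) Fix $g\in\R^d$ and $\lambda>1$. Put $a=\proj_K(\sigma g)/\sigma$ and $b=\proj_K(\lambda\sigma g)/(\lambda\sigma)$. The points $\lambda\sigma b$, $\sigma a$ and $\sigma b$ lie in $K$, so \eqref{eq:VI} gives
\[
\inner{g-a}{\lambda b-a}\le0,\qquad\inner{g-b}{a-\lambda b}\le0,\qquad\inner{g-a}{b-a}\le0.
\]
The first two inequalities add up to $\inner{a-b}{a-\lambda b}\le0$, that is, $(\lambda-1)\inner a{a-b}\ge\lambda\norm{a-b}^2$. The third then gives $\inner g{a-b}\ge\inner a{a-b}\ge0$.

(b) Take an orthonormal eigenbasis of $I_d+\sum_j2^jP_j$. For a basis vector $w$, let $p_j=w^\top P_jw\in[0,1]$, and write $\sum_jp_j=\ell+t$ with $\ell$ an integer and $t\in[0,1)$. Given this sum, the eigenvalue $1+\sum_j2^jp_j$ is smallest when the lowest indices are filled first. It is therefore at least $2^\ell(1+t)\ge2^{\ell+t}$. Now multiply over the basis.

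(c) The map $u(g)=\proj_K(\sigma_jg)/\sigma_j$ is $1$-Lipschitz and $u(0)=0$. So the gradient of $\inner g{u(g)}$ has norm at most $2\norm g$, and the Gaussian Poincar\'e inequality gives $\Var\inner G{u(G)}\le4d$. The second-order Stein formula for Lipschitz maps \cite{BZ} states that
\[
\E\big(\inner G{u(G)}-\tr Du(G)\big)^2=\E\norm{u(G)}^2+\E\tr\big(Du(G)^2\big),
\]
and the right side is at most $2d$. Hence $\tr Du(G)$ has standard deviation at most $(2+\sqrt2)\sqrt d\le\sqrt{12d}$. Summing standard deviations over $j$ proves both bounds.
\end{proof}

\section{Supplementary materials for Section~\ref{sec:bands}}\label{app:langevin}

We use the constant-stepsize case of a theorem of Durmus, Majewski and Miasojedow.

\begin{theorem}[{\cite[Theorem~6]{DMM}}]\label{thm:DMM}
Let $\nu\propto e^{-U}$ be a probability measure on $\R^d$, where $U$ is convex with $L$-Lipschitz gradient, and let $0<h\le1/L$. Set $y_0=0$ and $y_{t+1}=y_t-h\nabla U(y_t)+\sqrt{2h}\,\xi_t$, with independent $\xi_t\sim\gamma_1$. If $J$ is independent and uniform on $\{1,\dots,n\}$, then
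\[
\KL(y_J\|\nu)\le\frac{\E_\nu\norm y^2}{2hn}+Lhd.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:langevin}]
We use thermodynamic integration. Write $s=\eta_{j-1}$, $\tau=\tau_j=(\kappa-1)s$ and $W=W_j$. For $\beta\in(0,1]$, let $F(\beta)=-\log\int e^{-\beta W}\D\gamma_\tau$ and $\nu^\beta\propto e^{-\beta W}\gamma_\tau$, so that $F(1)=F_j$ and $\nu^1=\nu_j$. Set
\[
\lambda=\frac{\delta^4}{400\log(2\kappa)},\qquad r=\Big\lceil\frac1\lambda\log\frac\kappa\lambda\Big\rceil,\qquad\beta_i=e^{-i\lambda}\quad(0\le i\le r).
\]
Then $r\lambda\ge1$, $\beta_r\le\lambda/\kappa$, and $r\lambda^2\le\lambda\log\kappa+2\sqrt\lambda\le\delta^2/4$.

\textbf{Step 1: sampling.} The potential $U(y)=\norm y^2/(2\tau)+\beta W(y)$ is convex, and its gradient is Lipschitz with constant $L=1/\tau+1/s=\kappa/\tau$. By \eqref{eq:VI} with $z=0$, we have $\inner y{\nabla W(y)}\ge0$. Hence $\E_{\nu^\beta}\norm y^2\le\tau\,\E_{\nu^\beta}\inner y{\nabla U(y)}=\tau d$. Take $h=\lambda^2/(2L)$ and $n=\lceil2\kappa/\lambda^4\rceil$ in Theorem~\ref{thm:DMM}. With at most $n$ projections, we obtain a point $Y^\beta$ such that
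\begin{equation}\label{eq:lmc}
\KL(Y^\beta\|\nu^\beta)\le\lambda^2d.
\end{equation}
We take $Y_j=Y^1$, which satisfies the first claim of the lemma.

\textbf{Step 2: moments.} Let $c=h/\tau+h\beta/s\le1$. The point $\tilde y=y_t-h\nabla U(y_t)$ is a convex combination of $y_t$, $\proj_K(y_t)$ and $0$, with weight $1-c$ on $y_t$. Therefore
\[
\dist(\tilde y,K)\le(1-c)\dist(y_t,K),\qquad
\dist(y_{t+1},K)\le\norm{\tilde y-\proj_K(\tilde y)+\sqrt{2h}\,\xi_t}.
\]
The law of $\norm{a+\sqrt{2h}\,\xi_t}$ depends only on $\norm a$ and is stochastically increasing in it. By induction, $\dist(y_t,K)$ is stochastically dominated by $\norm{w_t}$, where $w_0=0$ and $w_{t+1}=(1-c)w_t+\sqrt{2h}\,\xi_t$. The coordinates of $w_t$ are independent centered Gaussians of variance at most $2h/c\le2s/\beta$. So $\beta W(Y^\beta)$ is stochastically dominated by $\chi_d^2$. It has mean at most $d$ and second moment at most $3d^2$.

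\textbf{Step 3: estimation.} Using independent runs, define
\[
\hat F_j=\lambda\sum_{i=1}^r\beta_iW(Y^{\beta_i}),\qquad g_i=\E\big[\beta_iW(Y^{\beta_i})\big]\in[0,d].
\]
Step 2 gives $\Var\hat F_j\le3r\lambda^2d^2$. For every random vector $Y$,
\[
\KL(Y\|\gamma_\tau)+\beta\,\E W(Y)=F(\beta)+\KL(Y\|\nu^\beta).
\]
Apply this identity to $Y^{\beta_i}$ at both $\beta$ and $\beta_i$, and subtract. By \eqref{eq:lmc},
\[
F(\beta)\le F(\beta_i)+(\beta/\beta_i-1)g_i+\lambda^2d.
\]
We use this for neighboring grid points, in both directions. Since $|e^{\pm\lambda}-1\mp\lambda|\le\lambda^2$, we get
\[
\lambda g_{i-1}-2\lambda^2d\le F(\beta_{i-1})-F(\beta_i)\le\lambda g_i+2\lambda^2d\qquad(1\le i\le r).
\]
Jensen's inequality gives $0\le F(\beta_r)\le\beta_r\tau d/(2s)\le\lambda d$. Summing over $i$ yields
\[
|\E\hat F_j-F_j|\le2r\lambda^2d+\lambda d\le3r\lambda^2d.
\]
Hence $\E(\hat F_j-F_j)^2\le(\frac9{16}\delta^4+\frac34\delta^2)d^2\le\delta^2d^2$. The total number of projections is at most $(r+1)(n+1)=\kappa\,\mathrm{poly}(\log\kappa,1/\delta)$.
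\end{proof}

\section{Supplementary materials for Section~\ref{sec:lower}}\label{app:lower}

In both proofs we construct a random pair of symmetric bodies whose values of $v$ differ by a factor at least $\alpha$. The algorithm, run with the same seed on both, receives identical answers with probability at least $9/10$. If its ratio were below $\alpha$, no output would be correct for both bodies. The two success probabilities would then sum to at most $11/10<4/3$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:sep}}

Let $n=\lfloor d/2\rfloor$, and let $a_1,\dots,a_n$ be independent and uniform on the unit sphere. For $r\in\{d,R\}$, set
\[
K_r=\{x\in B(0,r):|\inner{a_i}x|\le1\text{ for all }i\}.
\]
Let $E$ be the span of the $a_i$. Over a point $x\in E\cap K_d$, the fiber of $K_r$ is a ball of radius $(r^2-\norm x^2)^{1/2}$ in $E^\perp$. This radius grows by a factor at least $R/d$ when $r$ goes from $d$ to $R$. Hence $\vol(K_R)\ge(R/d)^{d/2}\vol(K_d)$.

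On a query $x$, the oracle returns $\operatorname{sign}(\inner{a_i}x)\,a_i$ for the least $i$ with $|\inner{a_i}x|>1$. If there is no such $i$, it returns $x$ when $\norm x>r$, and reports membership otherwise. Call $x$ \emph{critical} if $\norm x>d$ and $|\inner{a_i}x|\le1$ for all $i$. The two oracles agree on all queries that are not critical.

Fix the seed and let $q=\lfloor d/10\rfloor$. In case (b), count the output as one more query, so that there are at most $q$ in total. Each answer before the first critical query has one of $2n+1\le d+1$ labels: a signed index, or membership. For a fixed sequence of fewer than $q$ labels, the next query is a function of the vectors $a_i$ named in that sequence. It is thus independent of at least $n-q$ of the other vectors. A coordinate of $a_i$ has density at most $\sqrt d/2$, so $\Pr(|\inner{a_i}x|\le1)\le d^{-1/2}$ for any fixed $x$ with $\norm x>d$. By a union bound over label sequences, a critical query occurs with probability at most
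\[
(d+1)^q\,d^{-(n-q)/2}\le d^{1/4}\Big(\frac{d+1}{d^2}\Big)^{d/10}<\frac1{10}.
\]
This proves (a).

For (b), a point of $K_R$ that is not critical lies in $K_d$. So for some choice of the $a_i$, the output on $K_R$ lies in $K_d$ with probability at least $1/2$. Since $\pi_{K_R}(K_d)\le(d/R)^{d/2}$, data processing for this event gives $\KL(X\|\pi_{K_R})\ge\frac d4\log(R/d)-\log2$. \qed

\subsection{Proof of Theorem~\ref{thm:nonadaptive}}

Write $z=(z_0,\dots,z_{b-1})$ with $z_i\in\R^n$. For $0\le j<b$, define
\begin{align*}
Q_j&=\{z:z_i=0\text{ for }i<j,\ \norm{z_i}\le8^j4^{i-j}\text{ for }i\ge j\},\\
P&=\{z:\norm{z_i}\le8^i/37\text{ for all }i\}.
\end{align*}
Let $K'=\conv\bigcup_jQ_j$ and $K''=\conv(K'\cup P)$. Both bodies are symmetric, contain $B(0,1)\subseteq Q_0$, and lie in $B(0,8^b)$.

\textbf{Step 1: volumes.} Every $z\in K'$ satisfies $\sum_i8^{-i}\norm{z_i}\le2$. The set $\{\sum_i\norm{z_i}\le1\}$ occupies a fraction $(n!)^b/d!\le(e/b)^d$ of the product of unit balls. Therefore $v(K')\le(74e/b)\,v(P)\le(202/b)\,v(K'')$.

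\textbf{Step 2: projections.} Call $y$ \emph{balanced} if all $\norm{y_i}$ lie in $[\sigma/2,\sigma]$ for some $\sigma\ge0$. We claim that a balanced $y$ has the same projection onto $K'$ and $K''$.

Let $z=\proj_{K'}(y)$ and $u=y-z$. We may assume $u\ne0$. The point $z$ belongs to some convex combination $\sum_j\lambda_jQ_j\subseteq K'$. This set is a product of balls of radii $c_i=\sum_{j\le i}\lambda_j8^j4^{i-j}$, and $c_i\ge4c_{i-1}$. Since $z$ is also the projection of $y$ onto this product, $\norm{u_i}=(\norm{y_i}-c_i)_+$.

Let $\ell$ be the largest index with $u_\ell\ne0$. If $\ell=0$, then $h_P(u)\le\norm{u_0}\le h_{K'}(u)$. If $\ell\ge1$, then $c_{\ell-1}\le c_\ell/4<\sigma/4$, so $\norm{u_{\ell-1}}\ge\sigma/4$ and
\[
h_P(u)\le\frac\sigma{37}\sum_{i\le\ell}8^i\le\frac{8^\ell\sigma}{32}\le h_{Q_{\ell-1}}(u)\le h_{K'}(u).
\]
In both cases $h_{K''}(u)=h_{K'}(u)=\inner uz$. By \eqref{eq:VI}, $z=\proj_{K''}(y)$.

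\textbf{Step 3: rotation.} Apply the same uniformly random rotation to both bodies. The queries are nonadaptive, so they are independent of it. In the rotated coordinates, the squared block norms of a nonzero query are proportional to $b$ independent $\chi_n^2$ variables. By Chernoff's bound, each of these lies outside $[n/2,2n]$ with probability at most $2e^{-n/12}$. A union bound shows that all queries are balanced with probability at least $9/10$. On this event the two oracles give identical answers. \qed

\end{document}
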